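# Semiparametric Inference in Generalized Mixed Effects Models with Unknown Link

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a generalized mixed effects model with a normal random intercept in which both the monotone link and the regression function are unknown. One unit per cluster cannot separate the two. We show that with two units, the derivative of the marginal link is the Sinkhorn scaling of the within-cluster covariance function. If the pair of predictors has full support, this identifies the regression function and any bounded monotone inverse link, up to location and in units of the random effect. The logit, probit and complementary log-log models are identified among all such links even when an area-level predictor ranges over an arbitrarily short interval.

The scaling equation is stable, and it yields an estimator of the regression function and a test of its linearity that do not use the link. For these we assume binary responses, $q$ covariates with polynomial tails, a regression function of smoothness $s\ge1$ that ranges over the whole line, and a tail condition that the usual links satisfy. Up to logarithms, both procedures attain the minimax rates of the problem with known link (for the test, when $s\ge q/4$). An example shows that two units do not suffice if the random effects distribution is unknown too.

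**Keywords and Phrases:** mixed effects models, unknown link, identification, specification testing, matrix scaling, small area statistics.

## 1 Introduction

Generalized mixed effects models are the standard tool for clustered binary data, from panels to small area statistics. With a nonparametric regression function they take the form

$$E[Y_{dj}\mid u_d,\boldsymbol T_{dj}]=g\{m(\boldsymbol T_{dj})+u_d\},\qquad d=1,\dots,D,\quad j=1,\dots,n_d. \tag{1}$$

Here $g$ is the inverse link, and the $u_d$ are normal and independent of the covariates. We collect all covariates in $\boldsymbol T_{dj}\in\mathbb R^q$, so that $m$ includes any linear part. Lombardía and Sperlich (2008) proposed kernel estimators for partially linear models of this kind. Building on Härdle, Mammen and Müller (1998), they also proposed bootstrap tests of

$$H_0:\ m\text{ is affine}\qquad\text{vs}\qquad H_1:\ m\text{ is not affine}. \tag{2}$$

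Efficient estimation was treated by Lin and Carroll (2006), and score tests by Zhang and Lin (2003).

All of these methods take $g$ as known, and the meaning of (2) depends on that choice. If the data follow a linear probit model and a logit link is fitted, the fitted $m$ is curved. With independent observations nothing can be done about this, since only a composition of link and regression function is observable. Methods that estimate the link therefore restrict $m$. They take it to be linear (Klein and Spady, 1993; Chiou and Müller, 2005), additive (Horowitz, 2001; Horowitz and Mammen, 2007) or homogeneous (Matzkin, 1992).

For panels, results with an unknown link use a linear index (Manski, 1987; Botosaru and Muris, 2017) or three measurements (Hu and Schennach, 2008; Evdokimov, 2011). Kotlarski's (1967) lemma needs only two measurements, but on a known additive scale. Bei, Chesher and Rosen (2026) test a given link jointly with a linear index.

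We show that in model (1) the random intercept can itself determine the link, with no structure on $m$. Since $g$ is unknown, we may measure $m$ in units of $\sigma_u>0$ and take $u_d\sim N(0,1)$. Let $g$ be a distribution function, and put

$$F(z)=E\,g(z+u),\qquad h=F^{-1},\qquad \mu(\boldsymbol t)=E[Y\mid \boldsymbol T=\boldsymbol t].$$

Then $m=h\circ\mu$, and $\mu$ is an ordinary regression function. It remains to find the marginal link $h$. Let $c(v,w)$ be the covariance of two responses in one cluster whose marginal means are $v$ and $w$. Our starting point is the identity

$$h'(v)\int_0^1c(v,w)\,h'(w)\,dw=1,\qquad 0<v<1. \tag{3}$$

So $h'$ is the function that rescales the observable kernel $c$ into a doubly stochastic one. This is the scaling problem of Sinkhorn (1964). For a kernel of rank one, its solution is the classical variance stabilizing transformation.

We obtain the following results.

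* Two units per cluster identify $(g,m)$ for every bounded monotone $g$ if the pair of predictors has full support. For the three standard links, a short interval of predictor values suffices (Theorem 1).
* Under a tail condition on $g$, the solution of (3) depends on $c$ in a Lipschitz way, up to logarithms and a truncation term, and in a weak norm (Theorem 2). No deconvolution is needed.
* For binary responses, smooth $m$ and a wide design, $m$ can be estimated at rate $D^{-s/(2s+q)}$ and (2) can be tested at rate $D^{-2s/(4s+q)}$, up to logarithms (Theorems 3 and 4). Knowing the link does not improve these exponents (Theorem 5, with $s\ge q/4$ for the test).

A wide design means that the covariates have polynomial tails and $m$ ranges over the whole line. This is the kind of condition used with special regressors (Lewbel, 2000; Khan and Tamer, 2010). We do not prove these rates for compactly supported covariates.

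Identity (3) combines Hoeffding's covariance formula with the normal identity of Stein (1981). The stability of scaling problems has been studied in other norms, for example by Carlier and Laborde (2020) and Duan, Lyu and Powell (2026). To our knowledge, the connection with the link of a mixed model is new.

Section 2 treats identification, Section 3 estimation and Section 4 testing. Section 5 discusses limits and extensions. The assumptions and the classical facts that we cite are listed in Section 6. We use only two units of each cluster and often drop the index $d$.

## 2 Identifying the Semiparametric Model

In this section we assume only [A.1]: the intercept is normal, the responses are conditionally independent, and $g$ is bounded, nondecreasing and nonconstant. After an affine change of $Y$, we may take $g$ to be a distribution function. Put

$$\Gamma(z,z')=\operatorname{Cov}\{g(z+u),g(z'+u)\},\qquad F_2(z)=E\,g(z+u)^2,$$

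so that $c(v,w)=\Gamma(h(v),h(w))$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For bounded $f$, the function $z\mapsto\int f(y)\phi(y-z)dy$ is entire, and its modulus is at most $\|f\|_\infty e^{(\operatorname{Im}z)^2/2}$. Hence $F$ and $F_2$ are entire of order at most two. On the real line, $F'(z)=\int\phi(y-z)\,dg(y)>0$.

**Lemma 1.** *The kernel $\Gamma$ is continuous and positive, and $\int\Gamma(z,z')\,dz'=F'(z)$. Equivalently, (3) holds.*

*Proof.* Let $\Psi(y,y')=\Phi(y\wedge y')\{1-\Phi(y\vee y')\}$. Writing $g(z+u)=\int 1\{u\ge y-z\}\,dg(y)$, we get

$$\Gamma(z,z')=\iint\Psi(y-z,y'-z')\,dg(y)\,dg(y'). \tag{4}$$

Moreover,

$$\int\Psi(y,y')\,dy'=\{1-\Phi(y)\}\{y\Phi(y)+\phi(y)\}+\Phi(y)\{\phi(y)-y(1-\Phi(y))\}=\phi(y).$$

Now integrate (4) over $z'$. □

For short ranges of the predictor we use the following tail property.

**(N)** There is no real $r$ for which $E\,g(z+u)^2/\{E\,g(z+u)\}^r$ has a finite positive limit as $z\to-\infty$, or the same is true of $1-g$ as $z\to+\infty$.

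The probit link $g(y)=\Phi(\sigma y)$ satisfies (N). Put $\rho=\sigma^2/(1+\sigma^2)$ and $y=\sqrt\rho\,z$. The normal tail expansions give $F\asymp|y|^{-1}e^{-y^2/2}$ and $F_2\asymp y^{-2}e^{-y^2/(1+\rho)}$. The exponentials force $r=2/(1+\rho)<2$, and then the ratio tends to zero.

The complementary log-log link $g(y)=1-\exp(-e^{\sigma y})$ also satisfies (N). With $\bar F=1-F$, we have $\log\bar F(z)\sim-z^2/2$ and $E\{1-g(z+u)\}^2=\bar F(z+\sigma^{-1}\log2)$. This forces $r=1$. A positive limit would then give $\log\bar F(z)=O(z)$, which is false.

**Theorem 1.** *Let $(g,m)$ and $(\tilde g,\tilde m)$ satisfy [A.1] with the same covariate law. Suppose they give the same conditional expectations of $Y_1$, $Y_2$ and $Y_1Y_2$ given $(\boldsymbol T_1,\boldsymbol T_2)$. Let $\mathcal S$ be the support of $(m(\boldsymbol T_1),m(\boldsymbol T_2))$, and assume one of the following.*

*(a) $\mathcal S=\mathbb R^2$.*

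*(b) $\mathcal S$ has an interior point, and both $g$ and $\tilde g$ extend to bounded holomorphic functions on a strip around the real axis.*

*(c) $\mathcal S$ contains a segment of the diagonal, and $g$ is logistic (with any scale) or satisfies (N).*

*Then there is a constant $a$ such that $\tilde m(\boldsymbol T_j)=m(\boldsymbol T_j)+a$ almost surely, and $\tilde g(z+a)=g(z)$ for almost all $z$.*

In (a) and (c), the competing $\tilde g$ may be any bounded monotone function. Case (c) includes binomial models of Fay–Herriot type, in which $\boldsymbol T_1=\boldsymbol T_2$ is an area-level covariate.

*Proof.* Let $\Omega$ be the open interval of those $z$ with $F(z)\in\tilde F(\mathbb R)$, and put $H=\tilde F^{-1}\circ F$ on $\Omega$. This function is analytic, with $H'>0$. Equality of the means gives $m(\boldsymbol T_j)\in\Omega$ and $\tilde m(\boldsymbol T_j)=H(m(\boldsymbol T_j))$ almost surely. Thus $\mathcal S\subset\bar\Omega^2$, and by continuity

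$$\Gamma(z,z')=\tilde\Gamma(H(z),H(z'))\qquad\text{on }\mathcal S\cap\Omega^2. \tag{5}$$

It suffices to prove $H'\equiv1$. Then $F(z)=\tilde F(z+a)$ on $\mathbb R$ by analyticity, and convolution with $\phi$ is injective on bounded functions.

*Cases (a) and (b).* Here (5) holds on all of $\Omega^2$; in case (b) this is because both sides are analytic. The variances $\Gamma(z,z)$ and $\tilde\Gamma(z,z)$ are positive and tend to zero as $|z|\to\infty$. At a finite endpoint of $\Omega$ we would have $|H|\to\infty$, contradicting (5). So $\Omega=\mathbb R$. For the same reason $H$ has no finite limit at $\pm\infty$. Hence $\tilde F(\mathbb R)=(0,1)$, and Lemma 1 applies to both models:

$$\int\Gamma(z,z')\,dz'=F'(z)=H'(z)\int\Gamma(z,z')H'(z')\,dz'.$$

Let $\vartheta=\arctan\log H'$. Integrating this bounded function against both sides and symmetrizing gives

$$\iint\Gamma(z,z')\{H'(z)H'(z')-1\}\{\vartheta(z)+\vartheta(z')\}\,dz\,dz'=0.$$

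Both factors in braces have the sign of $\log H'(z)+\log H'(z')$. Since $\Gamma>0$, it follows that $H'(z)H'(z')\equiv1$, and so $H'\equiv1$.

*Case (c).* On an interval we have $(F,F_2)=(\tilde F,\tilde F_2)\circ H$. By [C.1] there are entire functions $A_1,A_2,p,\tilde p$ with

$$(F,F_2)=(A_1,A_2)\circ p,\qquad(\tilde F,\tilde F_2)=(A_1,A_2)\circ\tilde p,\qquad p=\tilde p\circ H\ \text{ locally}.$$

*Step 1: $p$ is a polynomial.* Suppose it is transcendental.

Assume first that (N) holds. By [C.2], $A_1$ has order zero. If $p$ were unbounded on $\mathbb R$, the curve $p(\mathbb R)$ would meet every large circle. As $|A_1|\le1$ on this curve, that would contradict [C.3]. So $p$ is bounded on $\mathbb R$. Its limit points as $z\to-\infty$ form a connected subset of the discrete set $A_1^{-1}(0)$, hence $p(z)\to p_0$ for some $p_0$. The functions $A_1$ and $A_2$ vanish at $p_0$, to finite orders $k_1$ and $k_2$. Therefore $F_2/F^{k_2/k_1}$ has a finite positive limit. At $+\infty$ the same argument applies to $1-A_1$ and $1-2A_1+A_2$. This contradicts (N).

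Assume next that $g$ is logistic. Then $g'=\sigma(g-g^2)$, so $F'=\sigma(F-F_2)$, that is,

$$A_1'(p)\,p'=\sigma(A_1-A_2)(p).$$

By Picard's theorem, $p$ takes some value $\zeta$ with $A_1'(\zeta)\ne0$ at two distinct points. Uniqueness for this autonomous differential equation shows that $p$, and hence $F$, has a complex period $\varpi\ne0$. But $F'$ integrates to one along every horizontal line, so $\int_{\mathbb R}\{F(z+\varpi)-F(z)\}dz=\varpi$. This is again a contradiction.

*Step 2: $H$ is affine.* The function $A_1$ has the two distinct asymptotic values $F(\pm\infty)$, so by [C.4] its order is at least one. The order of $F$ is $\deg p$ times that of $A_1$, whence $\deg p\le2$. Degree two would give $F(\zeta-z)=F(z)$ for some complex $\zeta$. Letting $z\to+\infty$ would then give $F(-\infty)=F(+\infty)$, by dominated convergence. So $p$ is linear.

Since $A_1$ has positive order, [C.2] shows that $\tilde p$ is a polynomial. The argument just given, applied to $\tilde F$, makes it linear. Thus $H(z)=\lambda z+a$ with $\lambda>0$.

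*Step 3: $\lambda=1$.* Put $g_*(y)=\tilde g(\lambda y+a)$. By analyticity,

$$E\,g(z+u)^k=E\,g_*(z+u/\lambda)^k\qquad\text{for all real }z\text{ and }k=1,2.$$

If $\lambda<1$, then $u/\lambda$ has the law of $u+\tau u'$, where $\tau>0$ and $u'$ is an independent standard normal. Injectivity of convolution gives $g(y)^k=E\,g_*(y+\tau u')^k$ for almost all $y$ and $k=1,2$. Then $g_*(y+\tau u')$ has variance zero, which is impossible for a nonconstant monotone $g_*$. If $\lambda>1$, exchange the roles of $g$ and $g_*$. □

## 3 Estimating the Semiparametric Model

From now on the responses are binary and $g$ belongs to the class $\mathcal G_\kappa$ of [A.2]. This fixes the location by $h(1/2)=0$, and it requires that the random effect remain relevant when $\mu$ is near 0 or 1. Each of the three standard links, suitably centered, belongs to some $\mathcal G_\kappa$.

### 3.1 Stability of the Scaling Equation

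Fix $0<\delta\le1/10$, and write

$$J=[\delta,1-\delta],\qquad\omega(v)=v(1-v),\qquad d\ell=\frac{dv}{\omega(v)},\qquad L=\ell(J)=2\log\frac{1-\delta}{\delta}.$$

Let $\mathcal C$ be the convex set of symmetric kernels $\tilde c$ on $J^2$ with

$$\kappa^2\omega(v)\omega(w)\le\tilde c(v,w)\le\min\{\omega(v),\omega(w)\},\qquad|\tilde c(v,w)-\tilde c(v',w)|\le|v-v'|. \tag{6}$$

**Lemma 2.** *If $g\in\mathcal G_\kappa$, then $c$ satisfies (6) on all of $(0,1)^2$.*

*Proof.* The variable $\pi_v=g(h(v)+u)$ lies in $[0,1]$, has mean $v$, and increases with $v$. For $v\le w$ this gives $c(v,w)\le v(1-w)$, which implies the upper bound. It also gives

$$|c(v,w)-c(v',w)|=|E(\pi_v-\pi_{v'})(\pi_w-w)|\le|v-v'|.$$

For the lower bound, insert $\Psi(y,y')\ge\omega(\Phi(y))\,\omega(\Phi(y'))$ into (4), and note that

$$\int\omega(\Phi(y-z))\,dg(y)=\tfrac12E|g(z+u)-g(z+u')|\ge\kappa\,\omega(F(z)).\qquad\square$$

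For each $\tilde c\in\mathcal C$, the equation

$$\tilde x(v)\int_J\tilde c(v,w)\,\tilde x(w)\,dw=1,\qquad v\in J, \tag{7}$$

has a unique positive continuous solution, by [C.5]. We measure errors in the kernel by the weak norm

$$\|f\|_\square=\sup_{I,I'}\Big|\int_I\int_{I'}f\,d\ell\,d\ell\Big|,$$

where $I$ and $I'$ run over the subintervals of $J$. Sampling noise averages out in this norm.

**Theorem 2.** *Let $g\in\mathcal G_\kappa$ and $\tilde c\in\mathcal C$. Let $\tilde x$ solve (7), and put $\tilde h(v)=\int_{1/2}^v\tilde x$. Then, for an absolute constant $C$,*

$$\sup_{v\in J}\ \omega(v)\,|\tilde h(v)-h(v)|\le(L/\kappa)^C\big(\|\tilde c-c\|_\square+\delta\big).$$

*Proof.* Write $\alpha\preceq\beta$ if $\alpha\le(L/\kappa)^C\beta$ for an absolute $C$. Since $L/\kappa\ge4$, this absorbs numerical constants. Put $x=h'$.

*Step 1: bounds on the two solutions.* Let $\tilde S=1/\tilde x$ and $A=\int_J\omega\tilde x$. By (6) and (7),

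$$\kappa^2A\,\omega\le\tilde S\le A.$$

The right inequality gives $A^2\ge\int_J\omega\ge1/9$. The left one then gives $\omega\tilde x\le3/\kappa^2$, so $\int_J\tilde x\le3L/\kappa^2$. Using (6) again, we get $\tilde S\preceq\omega$ and $|\tilde S'|\preceq1$ almost everywhere.

The same argument applied to (3) gives

$$\omega x\le3/\kappa^2\qquad\text{on }(0,1). \tag{8}$$

So the part of the integral in (3) that truncation omits satisfies

$$S_0(v):=\int_{(0,1)\setminus J}c(v,w)x(w)\,dw\le6\delta/\kappa^2.$$

As $\delta\le2\omega$ on $J$, the function $S=1/x=F'\circ h$ satisfies $S\preceq\omega$ there. Splitting $F''(z)=\int(y-z)\phi(y-z)\,dg(y)$ at $|y-z|=\sqrt L$ gives

$$|F''|\le\sqrt L\,(F'+e^{-L/2}).$$

On $J$ we have $e^{-L/2}\preceq\omega\preceq S$, and therefore $|S'|=|F''/F'|\circ h\preceq1$.

It follows that the functions $x_t=x^{1-t}\tilde x^{\,t}$, $0\le t\le1$, satisfy

$$1\preceq\omega x_t\preceq1,\qquad|x_t'|\preceq\omega^{-2}\qquad\text{on }J. \tag{9}$$

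*Step 2: an exact linear equation.* Put $\lambda=\log(\tilde x/x)$ and define

$$\Pi(v,w)=c(v,w)\int_0^1x_t(v)x_t(w)\,dt,\qquad(\mathcal L\chi)(v)=\int_J\Pi(v,w)\{\chi(v)+\chi(w)\}\,dw.$$

The operator $\mathcal L$ is symmetric. The derivative of $x_t(v)x_t(w)$ in $t$ is $x_t(v)x_t(w)\{\lambda(v)+\lambda(w)\}$. Together with (3) and (7), this gives

$$(\mathcal L\lambda)(v)=x(v)S_0(v)-\tilde x(v)\int_J(\tilde c-c)(v,w)\,\tilde x(w)\,dw. \tag{10}$$

*Step 3: inverting $\mathcal L$.* Let $\|\cdot\|_{BV}$ be the supremum norm plus the total variation on $J$. We claim that $\mathcal L\chi=f$ has a solution with $\|\chi\|_{BV}\preceq\|f\|_{BV}$.

Put $M(v)=\int_J\Pi(v,w)\,dw$. By (6) and (9),

$$1\preceq\Pi,\qquad1\preceq M\preceq1,\qquad|\partial_v\Pi(v,w)|\preceq\{\omega(v)\omega(w)\}^{-1}. \tag{11}$$

The Markov kernel $\mathcal P(v,dw)=\Pi(v,w)\,dw/M(v)$ has invariant measure $M\,dv$, and its density is bounded below by (11). By Doeblin's argument it contracts oscillations by a factor $1-\alpha$, where $1\preceq\alpha$.

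Write $f/M=a+f_0$, where $a$ is constant and $\int f_0M=0$. Then

$$\chi=\frac a2+\sum_{k\ge0}(-\mathcal P)^kf_0$$

solves $\chi+\mathcal P\chi=f/M$, which is $\mathcal L\chi=f$, and $\|\chi\|_\infty\preceq\|f\|_\infty$. By (11), the total variation of $M$ is $\preceq1$, and that of $\int\Pi(\cdot,w)\chi(w)dw$ is $\preceq\|\chi\|_\infty$. The claim now follows from $\chi=\{f-\int\Pi(\cdot,w)\chi(w)dw\}/M$.

*Step 4: duality.* Fix $v_0\in J$, let $I$ be the interval between $1/2$ and $v_0$, and take $f=1_I\int_0^1x_t\,dt$. By (9), $\|f\|_{BV}\preceq1/\omega(v_0)$. With $\chi$ from Step 3, symmetry and (10) give

$$\int_I(\tilde x-x)=\int_Jf\lambda=\int_J\chi\,\mathcal L\lambda=\int_J\chi xS_0-\iint_{J^2}(\chi\omega\tilde x)(v)\,(\tilde c-c)(v,w)\,(\omega\tilde x)(w)\,d\ell\,d\ell.$$

In absolute value, the first term is $\preceq\delta/\omega(v_0)$. A function of bounded variation is almost everywhere a signed mixture of interval indicators, with total weight at most its $BV$ norm. So the second term is at most

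$$\|\chi\omega\tilde x\|_{BV}\,\|\omega\tilde x\|_{BV}\,\|\tilde c-c\|_\square\preceq\|\tilde c-c\|_\square/\omega(v_0).\qquad\square$$

### 3.2 The Estimator

The inputs are a set $\mathcal T\subset\mathbb R^q$, an integer $K\ge10$, and a pilot estimate $\hat\mu$ of $\mu$ computed from other clusters. Put $\delta=1/K$.

**Procedure A.**

1. For $i=1,\dots,K-2$, let $I_i=[i/K,(i+1)/K)$ and $\mathcal B_i=\{\boldsymbol t\in\mathcal T:\hat\mu(\boldsymbol t)\in I_i\}$.
2. Let $\bar Y_{ik}$ be the average of $Y_{d1}Y_{d2}$ over the clusters with $(\boldsymbol T_{d1},\boldsymbol T_{d2})\in\mathcal B_i\times\mathcal B_k$, or zero if there are none. Put $\hat c_0(v,w)=\bar Y_{ik}-vw$ on $I_i\times I_k$.
3. Choose $\hat c\in\mathcal C$ that minimizes $\|\hat c-\hat c_0\|_\square$ to within $\delta$.
4. Solve (7) with kernel $\hat c$, and integrate the solution from $1/2$ to obtain $\hat h$. Extend $\hat h$ by constants outside $J$, and set $\hat m=\hat h\circ\hat\mu$.

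Step 3 is a convex problem with linear constraints, and step 4 is Sinkhorn scaling. No step integrates over the random effects or predicts them.

**Proposition 1.** *Assume [A.1], [A.2] and the design condition [B.1], and apply Procedure A to $D$ clusters with a fixed pilot. Put $\ell_i=\ell(I_i)$ and $r=E\{|\hat\mu-\mu|(\boldsymbol T)\,1_{\mathcal T}(\boldsymbol T)\}$. Suppose that, for some $\Lambda\ge1$,*

$$P(\boldsymbol T\in\mathcal B_i)\ge\ell_i/\Lambda\ \text{ for all }i,\qquad D\ge b\Lambda^2K^2\log D. \tag{12}$$

*Then, with probability at least $1-3/D$,*

$$\sup_J\ \omega\,|\hat h-h|\le b^2(L/\kappa)^C\Big\{\delta+\Lambda r+\Lambda\sqrt{\log D/D}\Big\}.$$

*Proof.* The cell $\mathcal B_i\times\mathcal B_k$ has probability at least $\ell_i\ell_k/(b\Lambda^2)$, and $\ell_i\ge4/K$. By Chernoff's bound, with probability at least $1-1/D$ all cell counts satisfy $N_{ik}\ge D\ell_i\ell_k/(2b\Lambda^2)$.

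Condition on the cell memberships, and let $\nu_{ik}$ be the mean of $Y_1Y_2$ given the cell. We have $\sum\ell_i^2\ell_k^2/N_{ik}\le2b\Lambda^2L^2/D$, and there are at most $K^4\le D^2$ rectangles of whole cells. By Hoeffding's inequality, with probability at least $1-2/D$ all of them satisfy

$$\Big|\sum\ell_i\ell_k(\bar Y_{ik}-\nu_{ik})\Big|\le\Lambda L\sqrt{3b\log D/D}.$$

For a function that is constant on cells, the supremum in $\|\cdot\|_\square$ is attained at such a rectangle.

For the bias, recall that $E[Y_1Y_2\mid\boldsymbol T_1,\boldsymbol T_2]$ equals $c(v,w)+vw$ at $(v,w)=(\mu(\boldsymbol T_1),\mu(\boldsymbol T_2))$. This function is 2-Lipschitz in each argument. Let $r_i$ be the contribution of $\mathcal B_i$ to $r$. By [B.1] and (12), on $I_i\times I_k$,

$$|\nu_{ik}-c(v,w)-vw|\le4\delta+2b^2\Lambda(r_i/\ell_i+r_k/\ell_k).$$

The integral of this bound against $d\ell\,d\ell$ is at most $4\delta L^2+4b^2\Lambda Lr$.

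Finally, $c\in\mathcal C$ implies $\|\hat c-c\|_\square\le2\|\hat c_0-c\|_\square+\delta$. Now apply Theorem 2. □

In what follows, $\alpha\lesssim\beta$ means $\alpha\le(\log D)^C\beta$ for large $D$, with $C$ depending only on $(s,q,b,B,\kappa)$. We put

$$Q=[0,1]^q,\qquad\mathcal T=[-(\log D)^{B+1},(\log D)^{B+1}]^q.$$

Three consequences of the assumptions will be used.

**(F1)** On $\mathcal T$, the density of $\boldsymbol T$ is $\gtrsim1$ and the Hölder norm of $\mu=F\circ m$ is $\lesssim1$. This holds because each derivative of $F$ is bounded uniformly in $g$.

**(F2)** For $K\le D$, we have $P\{\boldsymbol T\in\mathcal T,\ \mu(\boldsymbol T)\text{ lies in the middle half of }I_i\}\gtrsim\ell_i$. Indeed, $\omega$ varies by at most a factor two on $I_i$. So by (8) and (9), $h$ maps the middle half onto an interval of length $\gtrsim\ell_i$ inside $[-3L/\kappa^2,3L/\kappa^2]$. Now use [B.3] and (F1).

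**(F3)** On $Q$, the values of $\mu$ lie in a fixed compact subinterval of $(0,1)$. Indeed, the Cauchy–Schwarz inequality gives $1/4=F(0)^2\le F(z)e^{z^2}$, and likewise for $1-F$. By (8), $h$ is Lipschitz on each such subinterval, uniformly in $g$.

**Theorem 3.** *Assume binary responses, normal intercepts and $g\in\mathcal G_\kappa$ ([A.1], [A.2]), and a wide design with $m$ of smoothness $s$ ([B.1]–[B.3]). Fit a piecewise polynomial pilot on one half of the clusters and apply Procedure A to the other half, with the tuning given in the proof. Then, with probability tending to one uniformly over these models,*

$$\sup_Q|\hat m-m|\lesssim D^{-s/(2s+q)}.$$

*Proof.* Partition $\mathcal T$ into cubes of side $\tau\asymp D^{-1/(2s+q)}$. In each cube, regress $Y_{d1}$ by least squares on the polynomials in $\boldsymbol T_{d1}$ of degree less than $s$. The analysis of this pilot is the classical one (Stone, 1982). By (F1) and the inequalities of Chernoff and Hoeffding, the following hold in all cubes with probability tending to one:

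* the number of observations is $\gtrsim D\tau^q$;
* the rescaled Gram matrix has smallest eigenvalue $\gtrsim1$;
* the stochastic error is $\lesssim(D\tau^q)^{-1/2}$.

The approximation error is then $\lesssim\tau^s$. Hence $\sup_{\mathcal T}|\hat\mu-\mu|\le r_D:=(\log D)^{C}D^{-s/(2s+q)}$ for a suitable $C$.

Take $K=\lfloor1/(4r_D)\rfloor$. Then $\mathcal B_i$ contains every $\boldsymbol t\in\mathcal T$ with $\mu(\boldsymbol t)$ in the open middle half of $I_i$. By (F2), condition (12) holds with $\Lambda\lesssim1$; its second part uses $s/(2s+q)<1/2$. Proposition 1 gives $\sup_J\omega|\hat h-h|\lesssim r_D$. To finish, use (F3) in

$$|\hat m-m|\le|\hat h(\hat\mu)-h(\hat\mu)|+|h(\hat\mu)-h(\mu)|.\qquad\square$$

## 4 Testing Linearity without the Link

When $g$ is unknown, the marginal regression cannot decide (2). Every null regression function $\tilde F\circ\tilde m$ is also produced by any other link $g$, with the typically nonlinear predictor $m=F^{-1}\circ\tilde F\circ\tilde m$. Our test therefore has two parts. The first checks the marginal regression. The second checks linearity on the scale determined by the within-cluster covariance.

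Put $\rho_D=D^{-2s/(4s+q)}$, and let $\operatorname{dist}(m)$ be the $L^2(Q)$ distance from $m$ to the affine functions. Let $\mathcal N$ be the set of null regression functions $\tilde F\circ\tilde m$, where $\tilde g\in\mathcal G_\kappa$ and $\tilde m$ is an affine function satisfying [B.2] and [B.3].

Partition $\mathcal T$ into cubes of side $\tau\asymp D^{-2/(4s+q)}$. Let $P_\tau$ be the orthogonal projection in $L^2(\mathcal T)$ onto the piecewise polynomials of degree less than $s$, and write $P_\tau(\boldsymbol t,\boldsymbol t')$ for its kernel.

**Procedure B.** Split the clusters into three equal parts.

1. On the first part, compute the least squares fit $\tilde\mu$ over a minimal $1/D$-net of $\mathcal N$ in the supremum norm on $\mathcal T$. Use the pairs $(\boldsymbol T_{d1},Y_{d1})$ with $\boldsymbol T_{d1}\in\mathcal T$.
2. On the second part, put $e_d=\{Y_{d1}-\tilde\mu(\boldsymbol T_{d1})\}1_{\mathcal T}(\boldsymbol T_{d1})$. Let $R_0$ be the average of $e_de_{d'}P_\tau(\boldsymbol T_{d1},\boldsymbol T_{d'1})$ over $d\ne d'$.
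3. On the third part, run Procedure A with pilot $\tilde\mu$ and $K=\lfloor1/\rho_D\rfloor$. Put $R_1=\operatorname{dist}(\hat h\circ\tilde\mu)$.
4. Reject if $R_0>2(\log D)^{C_0}\rho_D^2$ or $R_1>(\log D)^{C_1}\rho_D$.

**Theorem 4.** *Under the assumptions of Theorem 3, there are constants $C_0,C_1$ depending only on $(s,q,b,B,\kappa)$ with the following property. The rejection probability of Procedure B tends to zero uniformly over the models with affine $m$. It tends to one uniformly over the models with $\operatorname{dist}(m)\ge3(\log D)^{C_1}\rho_D$. In both statements $g$ ranges over all of $\mathcal G_\kappa$.*

*Proof.* Put $\Delta=\mu-\tilde\mu$, and let $\|\cdot\|$ be the norm of $L^2(\mathcal T)$ with Lebesgue measure.

*The null fit.* On $\mathcal T$, the affine predictors are bounded by some $R\lesssim1$. Since $|\tilde F|\le e^{2R^2}$ on the complex disc of radius $2R$, its Taylor polynomial of degree $k$ has error at most $e^{2R^2}2^{-k}$ on $[-R,R]$. Discretizing the Taylor coefficients and the affine parameters shows that the logarithm of the size of the net is $\lesssim1$.

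The excess squared loss is bounded, and its variance is at most four times its mean. Bernstein's inequality, a union bound and (F1) therefore give $\|\Delta\|\lesssim D^{-1/2}$ under $H_0$, with probability tending to one.

*The statistic $R_0$.* Condition on $\tilde\mu$, and let $f$ be the density of $\boldsymbol T$. The mean of $R_0$ is $\theta^2$, where $\theta=\|P_\tau(\Delta f)\|\le b\|\Delta\|$. The rank of $P_\tau$ is $\lesssim\tau^{-q}$, so the Hoeffding decomposition gives

$$\operatorname{Var}R_0\lesssim\theta^2/D+\tau^{-q}/D^2\lesssim\theta^2/D+\rho_D^4.$$

By Chebyshev's inequality we can choose $C_0$ so that

$$|R_0-\theta^2|\le\theta^2/2+(\log D)^{C_0}\rho_D^2 \tag{13}$$

with probability tending to one, uniformly. In particular, under $H_0$ the statistic $R_0$ stays below its threshold.

In the other direction,

$$\theta\|\Delta\|\ge\langle\Delta f,P_\tau\Delta\rangle\ge(\inf_{\mathcal T}f)\|\Delta\|^2-b\|\Delta\|\,\|\Delta-P_\tau\Delta\|.$$

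By (F1), applied to both $\mu$ and $\tilde\mu$, we have $\|\Delta-P_\tau\Delta\|\lesssim\tau^s\asymp\rho_D$. Hence $\|\Delta\|\lesssim\theta+\rho_D$. By (13), there is then a $C_2$ such that $R_0$ exceeds its threshold, with probability tending to one, whenever $\|\Delta\|>(\log D)^{C_2}\rho_D$.

*The statistic $R_1$.* Suppose instead that $\|\Delta\|\le(\log D)^{C_2}\rho_D$. Under $H_0$ this has probability tending to one. In Proposition 1 we then have $r\lesssim\rho_D$. The pilot $\tilde\mu$ is itself the regression function of a model in our class, so (F2) gives (12) with $\Lambda\lesssim1$. Therefore $\sup_J\omega|\hat h-h|\lesssim\rho_D$ with probability tending to one. By (F3), for a suitable $C_1$,

$$|R_1-\operatorname{dist}(m)|\le\|\hat h\circ\tilde\mu-h\circ\mu\|_{L^2(Q)}\le(\log D)^{C_1}\rho_D.$$

Both assertions follow. □

The next theorem shows that ignorance of the link costs at most logarithmic factors. Its proof is the usual bump construction (Ingster and Suslina, 2003), adapted to pairs.

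**Theorem 5.** *Assume [A.1] and [B.1], with binary responses and the known link $g(y)=1/(1+e^{-y})$. Let $m$ range over the class [B.2]–[B.3], with $B$ large enough. There is $\epsilon>0$ such that the following hold for large $D$.*

*(i) For every estimator, there is an $m$ under which $\sup_Q|\hat m-m|\ge\epsilon D^{-s/(2s+q)}$ with probability at least $1/4$.*

*(ii) If $s\ge q/4$, then for every test of $H_0$ against $\operatorname{dist}(m)\ge\epsilon\rho_D$, the two maximal error probabilities add up to at least $1/2$.*

*Proof.* We may let the $u_d$ be observed. Fix a nonzero smooth $\psi$, supported inside $Q$ and orthogonal to the affine functions. Divide $Q$ into cubes of side $\tau$ with corners $\boldsymbol t_l$. Let $m_0(\boldsymbol t)$ be the first coordinate of $\boldsymbol t$, and for signs $\varepsilon_l$ put

$$m_\varepsilon=m_0+\varrho\sum_l\varepsilon_l\,\psi\{(\cdot-\boldsymbol t_l)/\tau\},\qquad\varrho=\epsilon_0\tau^s.$$

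Since $s\ge1$, for small $\epsilon_0$ the first partial derivative of $m_\varepsilon$ lies in $[1/2,3/2]$. So [B.2] and [B.3] hold for large $B$. Also $\operatorname{dist}(m_\varepsilon)=\varrho\|\psi\|_{L^2}$.

Let $\pi_\varepsilon$ and $\pi_0$ be the success probabilities given $(\boldsymbol T,u)$. On the $l$-th cube,

$$\pi_\varepsilon-\pi_0=\omega(\pi_0)\{\varepsilon_lO(\varrho)+O(\varrho^2)\},$$

uniformly in $u$, with $O$-terms that do not depend on $\varepsilon$. For one cluster, the inner product under $m_0$ of the likelihood ratios for $\varepsilon$ and $\varepsilon'$ is therefore

$$E\prod_{j=1}^2\Big\{1+\frac{(\pi_\varepsilon-\pi_0)(\pi_{\varepsilon'}-\pi_0)}{\omega(\pi_0)}(\boldsymbol T_j,u)\Big\}=1+\sum_l\{a_l\varepsilon_l\varepsilon_l'+a_l'(\varepsilon_l+\varepsilon_l')\}+O(\varrho^4),$$

with $|a_l|,|a_l'|\le C\varrho^2\tau^q$. Now take independent random signs. By Hoeffding's lemma, the chi-square distance between the mixture and the null satisfies

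$$1+\chi^2\le\exp\{C(D^2\varrho^4\tau^q+D\varrho^4)\}.$$

For $\tau\asymp D^{-2/(4s+q)}$ and $s\ge q/4$, the exponent is $O(\epsilon_0^4)$. This proves (ii).

For (i), use a single bump with $\tau\asymp D^{-1/(2s+q)}$. Then $1+\chi^2\le(1+C\varrho^2\tau^q)^D\le e^{O(\epsilon_0^2)}$, and the two-point bound applies. □

## 5 Alternatives and Extensions

### 5.1 Non-normal Random Effects

Two units need not identify $m$ if the law of $u$ is unknown as well, even when the marginal means fill $(0,1)$.

Let $\xi$ have density $3y^2$ on $(0,1)$. Given $\xi$, let $V_1,V_2$ be independent with distribution function $\min\{1,(v/\xi)^2\}$. Their joint density is

$$12v_1v_2\int_{v_1\vee v_2}^1y^{-2}dy=12(v_1\wedge v_2)(1-v_1\vee v_2),$$

which is invariant under $(v_1,v_2)\mapsto(1-v_1,1-v_2)$. So for covariates $T_j\in(0,1)$ independent of $(\xi,V_1,V_2)$, the responses $1\{V_j\le T_j\}$ and $1\{1-V_j\le T_j\}$ generate the same law. They follow model (1) with, respectively,

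$$g(y)=\min(1,e^{2y}),\qquad m(t)=\log t,\qquad u=-\log\xi,$$

$$\tilde g(y)=(1-e^{-2y})_+,\qquad\tilde m(t)=-\log(1-t),\qquad\tilde u=\log\xi.$$

With $\log T$ as the covariate, the first model satisfies $H_0$ and the second does not.

### 5.2 Bounded Designs

Suppose the pairs of marginal means cover only $[\delta,1-\delta]^2$, with $\delta\le1/10$. Apply Theorem 2 with $\tilde c=c$. For every $g\in\mathcal G_\kappa$, the truncated equation then determines $h(v)$ to within $\delta(L/\kappa)^C/\omega(v)$.

Exact identification holds in cases (b) and (c) of Theorem 1. We do not know whether it holds for every monotone link on a bounded range, nor what the optimal rates are there.

### 5.3 Other Responses

Suppose the conditional law of $Y$ depends only on $m(\boldsymbol T)+u$ and is stochastically increasing in it. Then $1\{Y>y_0\}$ follows (1) with the same $m$, and our results apply whenever the induced link satisfies their conditions. The response family need not be specified. For Poisson counts with the log link, $y_0=0$ gives the complementary log-log link. For the normal nested-error model, any threshold gives the probit link.

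The thresholds in Procedure B are chosen to prove the rate. We have not studied bootstrap calibration or finite sample performance.

## 6 Technical Assumptions

The conditions on the model are as follows.

**A.1** The clusters are independent and identically distributed. The intercept $u$ is $N(0,1)$ and independent of $(\boldsymbol T_1,\boldsymbol T_2)$. Given $(u,\boldsymbol T_1,\boldsymbol T_2)$, the responses $Y_1,Y_2$ are bounded and independent, with means $g\{m(\boldsymbol T_j)+u\}$. The function $g$ is bounded, nondecreasing and nonconstant.

**A.2** The responses are binary, and $g\in\mathcal G_\kappa$ for a given $\kappa\in(0,1]$. This is the class of distribution functions with $F(0)=1/2$ such that, for an independent copy $u'$ of $u$,

$$\tfrac12E|g(z+u)-g(z+u')|\ge\kappa F(z)\{1-F(z)\}\qquad\text{for all }z.$$

No smoothness of $g$ is required. The inequality holds if $\log\{g/(1-g)\}$ increases at rate at least $\sigma>0$, as it does for the logit, probit and complementary log-log links with scale $\sigma$. To see this, put $\pi=g(z+u)$ and $\pi'=g(z+u')$. Then

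$$(\pi-\pi')_+\ge\pi(1-\pi')\,(1-e^{-\sigma(u-u')})_+.$$

All three factors are nondecreasing in $u$ and in $-u'$. Harris's inequality therefore gives the claim with $\kappa=E(1-e^{-\sigma(u-u')})_+$.

The conditions on the design and on $m$ involve constants $s,b,B\ge1$.

**B.1** The covariates $\boldsymbol T_1,\boldsymbol T_2$ have a common density $f$ with $b^{-1}(1+|\boldsymbol t|)^{-b}\le f(\boldsymbol t)\le b$. Their joint density lies between $b^{-1}$ and $b$ times $f(\boldsymbol t_1)f(\boldsymbol t_2)$.

**B.2** For every $R\ge1$, the Hölder norm of order $s$ of $m$ on $[-R,R]^q$ is at most $BR^B$.

**B.3** For every $R\ge1$ and every interval $I\subset[-R,R]$, the set $\{\boldsymbol t\in[-BR^B,BR^B]^q:m(\boldsymbol t)\in I\}$ has Lebesgue measure at least $|I|/(BR^B)$.

Every nonconstant affine function satisfies [B.2] and [B.3] for large $B$.

Finally, we use the following classical results.

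**C.1** Let $\boldsymbol F,\tilde{\boldsymbol F}:\mathbb C\to\mathbb C^2$ be nonconstant entire maps with $\boldsymbol F=\tilde{\boldsymbol F}\circ H$ near a point, where $H$ is holomorphic. Then there are an entire map $\boldsymbol A$ and entire functions $p,\tilde p$ with $\boldsymbol F=\boldsymbol A\circ p$ and $\tilde{\boldsymbol F}=\boldsymbol A\circ\tilde p$, and with $p=\tilde p\circ H$ near that point.

This is a consequence of uniformization. The injective holomorphic germs of curves in $\mathbb C^2$, taken modulo reparametrization, form a Riemann surface (Weyl, 1964, §§2–3). Both maps lift to one component of it. That component carries a nonconstant holomorphic function and receives a nonconstant map from $\mathbb C$, so its universal cover is $\mathbb C$. Lifting to the cover, with matching base points, gives $p$ and $\tilde p$. For related factorizations, see Eremenko and Rubel (1997).

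**C.2** (Pólya, 1926.) If $A$ and $p$ are entire and $A\circ p$ has finite order, then $p$ is a polynomial or $A$ has order zero.

**C.3** (Wiman; see Hayman, 1989.) A nonconstant entire function $A$ of order less than $1/2$ satisfies $\limsup_{R\to\infty}\min_{|\zeta|=R}|A(\zeta)|=\infty$.

**C.4** (Denjoy–Carleman–Ahlfors; see Hayman, 1989.) An entire function with two distinct finite asymptotic values has order at least one.

**C.5** (Karlin and Nirenberg, 1967.) For a positive continuous kernel on a compact square, equation (7) has exactly one positive continuous solution.
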